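\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Exponential Price of Locality:\\ Why Learning Without Feedback Cannot Match Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Forward-Forward Algorithm (FFA) and other local rules train each layer with no signal from the layers above it. Existing explanations of their gap to backpropagation (BP) concern particular objectives, and leave open whether a better objective would close it. We give an explicit task on which none does. A depth-$L$ network trained by BP reaches $99\%$ accuracy from $\poly(L)$ examples, while every feedback-free streaming learner with bounded memory per block needs $2^{\Omega(L)}$ examples to exceed $51\%$. The bound is unconditional. It allows arbitrary update rules, concurrent training and unlimited computation, and it allows $L$ blocks, each with a number of bits proportional to the weight count of the \emph{entire} BP network. We also determine what removes the gap. On a task with $T$ stages, the depth of the learner multiplied by its number of rounds of feedback must be of order $T$, up to logarithmic factors, and this suffices. The proof is a new memory--sample argument for learners that have ample total memory but can pass information in only one direction.
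\end{abstract}

\section{Introduction}

Backpropagation lets what a deep layer has learned change what a shallow layer learns next. Local learning gives this up. In the Forward-Forward Algorithm~\cite{hinton}, and in layer-wise training with auxiliary classifiers~\cite{belilovsky19,belilovsky20,nokland19}, each layer follows its own objective. This saves memory and permits pipelined training, but it usually costs accuracy. Wu, Liu and Chen~\cite{wu} document the cost on vision and language tasks. They attribute it to an error floor caused by concurrent updates and to a collapse of the representation kernel. Both explanations are tied to a particular form of local training, and neither is a lower bound on what a different local rule could learn.

We study all such rules at once, through the property they share. Divide a network into $K$ consecutive blocks. Let $v_i^{(k)}$ be everything that block $k$ stores after $i$ examples: weights, auxiliary heads, optimizer state and buffers. Training is \emph{feedback-free} if
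\begin{equation}\label{eq:local}
v_i^{(k)}=U_i^{(k)}\bigl(v_{i-1}^{(1)},\dots,v_{i-1}^{(k)};\,x_i,y_i\bigr),\qquad k\in[K],
\end{equation}
for some functions $U_i^{(k)}$. The FFA iteration has this form for every goodness function, threshold schedule and normalization, because the input of a layer is determined by the example and the layers below. BP does not have this form. We put no restriction on the functions $U_i^{(k)}$ and bound only the number of bits in each block.

\subsection{Main Results}

The continuing search for better local objectives rests on a basic question:
\begin{center}
\textbf{Q)} \emph{Can some feedback-free rule learn everything that backpropagation learns,\\ with comparable resources?}
\end{center}
The answer is no, and we determine the extra resources that are needed.

\paragraph{R1) An exponential separation from every local rule.}
We construct a classification task that a depth-$L$ network with $Ld$ weights learns by projected stochastic gradient descent (SGD), with a constant step size and identity initialization. It reaches $99\%$ accuracy from $\poly(L)$ examples (Theorem~\ref{thm:bp}). Every learner of the form~\eqref{eq:local} with $L$ blocks of $Ld/2000$ bits has expected accuracy at most $51\%$ after $2^{L/20}$ examples (Corollary~\ref{cor:sep}). Such a learner can be far deeper and wider than the BP network. Each of its blocks sees the raw input, the label and the full contents of all earlier blocks. The failure is therefore not caused by information lost in the forward pass.

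\paragraph{R2) A tight tradeoff between depth and feedback.}
The task has a number of stages $T$, and BP solves it in $T$ steps at depth $L$, however large $T$ is. Consider a learner with $D\ge 2L$ layers of comparable size. Split its training into $R$ feedback-free phases, and allow arbitrary communication between phases. With polynomially many examples, it can solve the task if and only if $DR\gtrsim T$, up to a factor $O(\log^2T)$ (Theorem~\ref{thm:tradeoff}). In particular, without feedback the \emph{depth} must grow in proportion to the number of \emph{training steps} of BP.

\subsection{Related Work}

\textbf{Limits of local learning.}
Baldi and Sadowski~\cite{baldi} argue that deep local learning does not in general reach critical points of the task loss. Allen-Zhu and Li~\cite{allenzhu} prove that joint training learns a hierarchical class by correcting lower features. Their lower bounds are for kernel methods, fixed feature maps and two-layer networks. Barak et al.~\cite[App.~C.7]{barak} give a polynomial network whose layer-wise gradients vanish on parities, and check by experiment that joint training succeeds. Dandi et al.~\cite{dandi} separate a spectral method with backward coupling from a specific forward statistic. On the positive side, Daniely~\cite{daniely} shows that layer-wise SGD learns deep label hierarchies. We know of no earlier superpolynomial separation between BP and arbitrary feedback-free rules.

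\textbf{Memory--sample lower bounds.}
Raz~\cite{raz16,raz17} proved that learning parities requires quadratic memory or exponentially many examples. The method extends to two-source extractors~\cite{grt}, noisy labels~\cite{gklr} and continuous testing problems~\cite{pensia}. Those problems are also hard for statistical queries, and those theorems bound the total memory. Our task is easy for gradient descent, and our learner has more than enough total memory, so they do not apply. We use a variant of them only in the last step (Lemma~\ref{lem:cut}). Tradeoffs between memory and oracle queries in convex optimization~\cite{marsden,blanchard} likewise concern a single memory.

\textbf{Borrowed ideas.}
The task is a spatially coupled system of parity constraints with a known boundary, a device from coding theory~\cite{felstrom,kudekar}. It is also related to staircase functions~\cite{abbe}. The partition in Lemma~\ref{lem:merge} is the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{gpw}. The new part of the argument is its recursive use over time scales, together with the induction over blocks.

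\section{Fundamentals: A Task That Backpropagation Learns}

Throughout, $L$ exceeds an absolute constant, logarithms are in base $2$, and
\[
L\le T\le 2^{L/20},\qquad 1/T\le\kappa\le1,\qquad d=T^3,\qquad S=\lfloor Ld/2000\rfloor .
\]
We have not optimized any constant or exponent.

\paragraph{The task.}
An input is a uniformly random tuple of tokens $x=(x_1,\dots,x_L)\in\cX:=[d]^L$. Token positions are read modulo $L$. The unknown is a sequence $s=(s_1,\dots,s_T)$ of independent uniform \emph{tables} $s_r\in\{\pm1\}^d$. We set $s_r=\one$ for $r\le0$. For $0\le t\le T$, stage $t$ has the \emph{window} $\omega_t=\{t-L+1,\dots,t\}$ and the function
\[
g_t(x)=\prod_{r\in\omega_t}s_r(x_r).
\]
The label $y\in\{\pm1\}$ satisfies
\begin{equation}\label{eq:task}
\E[y\mid x,s]=\sum_{t=0}^T\alpha_tg_t(x),\qquad \alpha_t=(t+1)T^{-10}+0.99\,\kappa\cdot200^{\,t-T}.
\end{equation}
Note that $0.99\kappa\le\alpha_T\le\kappa$, that $\sum_{t<T}\alpha_t\le0.005\kappa$, and that $\sum_t\alpha_t\le1$. Hence $g_T$ is the Bayes classifier, and its accuracy is at least $\frac12+0.49\kappa$. For $\kappa=1$, each label equals $g_T(x)$ with probability at least $0.99$. The earlier stages act as a curriculum hidden in the label noise.

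\paragraph{The network.}
Layer $\ell$ has weights $W^{(\ell)}\in[-1,1]^d$, and the network computes
\begin{equation}\label{eq:net}
h^{(0)}=1,\qquad h^{(\ell)}=W^{(\ell)}(x_\ell)\,h^{(\ell-1)},\qquad f_W(x)=h^{(L)}.
\end{equation}
This is a ReLU residual network with frozen inner weights. Indeed, let $e$ be the one-hot encoding of $x_\ell$ and let $\phi$ be the ReLU. For $|h|\le1$,
\[
W^{(\ell)}(x_\ell)\,h=h+\sum_{j\in[d]}\tfrac12\bigl(W^{(\ell)}(j)-1\bigr)\bigl[\phi(h+4e_j-2)-\phi(-h+4e_j-2)\bigr].
\]
We start from $W^{(\ell)}=\one$, so that every residual branch is zero. We train all layers together on the loss $1-yf_W(x)$, which equals the hinge loss because $|f_W|\le1$. Each step averages over a fresh batch and clips the weights:
\begin{equation}\label{eq:sgd}
W\leftarrow\mathrm{clip}_{[-1,1]}\bigl(W+\eta\,\widehat\E[\,y\nabla_Wf_W(x)]\bigr).
\end{equation}

\begin{theorem}[BP learns the task]\label{thm:bp}
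Run~\eqref{eq:sgd} for $T$ steps with batch size $T^{29}$ and step size $\eta=8T^{14}$. With probability at least $1-1/T$, the result satisfies $f_W=g_T$.
\end{theorem}

The proof is in Appendix~\ref{app:bp}. After $k$ steps the network holds the $L$ tables of $\omega_k$. These tables expose $s_{k+1}$ in the gradient, and $s_{k+1}$ overwrites the oldest table $s_{k+1-L}$. Every layer is thus rewritten repeatedly, using what the other layers have learned in the meantime. The schedule is not built into the algorithm; it results from the gradient of one fixed loss.

\section{Why No Local Rule Can Keep Up}

We allow occasional feedback, so that one theorem gives both of our results.

\begin{definition}[Learner]\label{def:learner}
A \emph{$(K,R)$-learner} has $K$ blocks of at most $S$ bits each, and reads $n$ independent examples once. At most $R-1$ steps, fixed in advance, are \emph{feedback steps}. At such a step the new state is an arbitrary function of the example and the whole old state. All other steps have the form~\eqref{eq:local}. The output is a classifier $\hat f:\cX\to\{\pm1\}$ determined by the final state. The initial state, the updates and the output may use a shared random tape, independent of $s$ and the data, at no cost in memory. The learner is \emph{feedback-free} if $R=1$.
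\end{definition}

Consecutive layers can be grouped into blocks. So the definition covers finite-precision FFA, greedy and decoupled layer-wise training, local cross-entropy heads and trained readouts. It also covers BP inside gradient-isolated blocks. Negative examples may be built from the data, the tape and the earlier blocks. Anything kept from one example to the next, including gradient accumulators, counts as memory.

\begin{theorem}[Lower bound for every local rule]\label{thm:main}
Suppose that
\[
2\le n\le2^{L/20},\qquad \kappa\le L/K,\qquad T\ge5\,RKL\lceil\log n\rceil .
\]
Then the output of every $(K,R)$-learner satisfies
\[
\E\,\bigl|\E_x[\hat f(x)g_T(x)]\bigr|\le 2/T,
\]
where the outer expectation is over $s$, the examples and the tape. Its expected test accuracy is at most $\frac12+0.005\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $T=L^3$, $\kappa=1$, $K=L$ and $R=1$ gives the separation.

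\begin{corollary}[Exponential separation]\label{cor:sep}
Let $T=L^3$ and $\kappa=1$. With probability at least $1-L^{-3}$, BP on the network~\eqref{eq:net} reaches accuracy $99\%$ from $\poly(L)$ examples. Every feedback-free learner with at most $L$ blocks and at most $2^{L/20}$ examples has expected accuracy at most $51\%$.
\end{corollary}

BP needs $O(d\log L)$ bits per layer here. The corollary therefore rules out every local rule on the same network, and on any network of depth up to $cL^2/\log L$ with layers of that size, for a constant $c>0$. The bound on the block size cannot be dropped, since a single block with $O(Ld\log L)$ bits can run BP internally.

\paragraph{Why the proof needs several time scales.}
One would like to argue that stage $t$ is invisible to a block that cannot hold the preceding tables. This is false. A block can store a few examples, wait until it has recovered the few table entries that they involve, and then decode them. Applied recursively, this reaches further along the chain at the cost of more time. We show that it reaches at most $L$ more stages each time the running time doubles.

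The argument has three parts.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Fix an interval $J$ of tables about which the state carries little information. Over a time interval, the transition law of the learner depends on these tables only through a short list of retained examples. When two time intervals are joined, the list doubles in length. We restore its length by giving up $L$ tables at each end of $J$ (Lemma~\ref{lem:merge}).
\item After $\lceil\log n\rceil$ doublings, ``at most $S+1$ bits about $J$'' has become ``almost nothing about the middle of $J$'' (Lemma~\ref{lem:blind}). Without feedback, adding a block leaves the earlier blocks unchanged and adds at most $S$ bits. We can therefore repeat the argument once per block and phase.
\item The final state then cannot tell whether the middle of the chain was cut out. Once it is cut, $g_T$ is hard even for a learner with unrestricted communication (Lemma~\ref{lem:cut}).
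\end{enumerate}

\paragraph{Paying for feedback with depth.}
Call a learner a \emph{depth-$D$ learner} if it has $D$ blocks of $\lceil32\,d\log T\rceil$ bits each. One such block holds a layer of~\eqref{eq:net} together with its gradient accumulator.

\begin{theorem}[Depth--feedback tradeoff]\label{thm:tradeoff}
There is an absolute constant $C$ such that the following holds for $T\le2^{\sqrt L}$ and $D\ge2L$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $DR\ge2T$, some depth-$D$ learner with at most $R-1$ feedback steps outputs $g_T$ from at most $T^{31}$ examples, with probability at least $1-1/T$.
\item Let $2\le n\le2^{L/20}$ and $\kappa\le L^2/(CD\log T)$. If $DR\le T/(C\log T\log n)$, every depth-$D$ learner with at most $R-1$ feedback steps and $n$ examples satisfies the conclusion of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tradeoff}. For $n=\poly(T)$, the two parts match up to a factor $O(\log^2T)$. The condition on $\kappa$ allows $\kappa=1$ up to depth $L^2/(C\log T)$. For $\kappa=1/T$ it follows from the condition on $DR$, so the tradeoff then holds at every depth. Taking $T=L^p$ shows that no fixed polynomial increase in depth, as a function of $L$, compensates for the absence of feedback.

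\section{Conclusions and Limitations}

The gap between local learning and BP cannot always be closed by changing the local objective. BP can reuse an early layer in light of what later layers have learned. A feedback-free learner must spend new layers instead, or exponentially many examples. On our task the missing signal is very small. At sign-valued weights, $\partial f_W/\partial W^{(\ell)}(x_\ell)=f_W(x)\,W^{(\ell)}(x_\ell)$, so broadcasting one output bit per example is enough to implement~\eqref{eq:sgd}.

\textbf{Limitations.}
The task is synthetic, and the results do not show that this mechanism causes the gaps measured on benchmarks. The BP guarantee uses large batches and a large step size. The lower bound concerns fresh examples and finite precision, and does not cover repeated epochs. It also does not cover a layer with more than $S$ bits of trainable state, such as a dense layer on the full one-hot input. Methods that send a top-down signal on every example, such as feedback alignment and predictive coding, are outside its scope. For more than $L$ blocks, the accuracy gap that we prove shrinks in proportion to $L/K$.

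\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{Useful Lemmas and Their Proofs}

\subsection{Notation}

In this section the hypotheses of Theorem~\ref{thm:main} are in force. Put
\[
H=\lceil\log n\rceil,\qquad M=KS,\qquad\delta=T^{-3}.
\]
Since $KL\le T$, we have $L\le S\le M\le T^4/2000$. We append ignored examples so that $n=2^H\le2^{L/20+1}$.

\paragraph{Types and worlds.}
Set $\epsilon_t=T^{-7}$ for $1\le t\le T-L$ and $\epsilon_t=\kappa$ for $t>T-L$. For $t\ge1$ let $\pi_t=\alpha_t/\epsilon_t$. The first range has total $\pi$-mass at most $2/T$, and the second at most $0.996$. So $\pi_0:=1-\sum_{t\ge1}\pi_t\ge0.003$, and $\epsilon_0:=\alpha_0/\pi_0\le1$.

An example from~\eqref{eq:task} can be generated as follows. Draw a \emph{type} $t\sim\pi$ and a uniform $x$, and then draw $y$ with mean $\epsilon_tg_t(x)$. We reveal the type to the learner, so that an example is $z=(t,x,y)$. Its law has density $1+\epsilon_tyg_t(x)$ with respect to the law in which $y$ is an independent uniform sign.

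A \emph{world} is obtained by setting some of the $\epsilon_t$ to zero while keeping $\pi$ fixed. Lemmas~\ref{lem:merge} and~\ref{lem:blind} hold in every world.

For an interval $J\subseteq[1,T]$, write $s_J$ for the tables in $J$ and $s_{\bar J}$ for the others. Type $t$ \emph{meets} $J$ if $\omega_t\cap J\neq\emptyset$, and is \emph{inside} $J$ if $\omega_t\subseteq J$. A type that meets $[1,T-2L]$ has $\epsilon_t\le T^{-7}$. Since $4MT^{-7}\le\delta$, every list $F$ of at most $2M$ examples of such types satisfies
\begin{equation}\label{eq:tilt}
\Lambda_F(s):=\prod_{(t,x,y)\in F}\bigl(1+\epsilon_tyg_t(x)\bigr)\in[e^{-\delta},e^{\delta}].
\end{equation}

\paragraph{Machines.}
A \emph{machine} has a fixed initial state $v_0$, deterministic updates $v_i=U_i(v_{i-1},z_i)$, and at most $2^M$ states at each time. No block structure is assumed.

\paragraph{Negligible functions.}
A function $e(s_J)\ge0$ is \emph{$\gamma$-negligible on $J$} if $\E[\mu e]\le\gamma$ for every function $\mu(s_J)$ with $0\le\mu\le2^{11S}$ and $\E\mu\le1$. These expectations are over uniform $s_J$. Such bounds add under nonnegative linear combinations.

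We use the following consequence. Suppose that $0\le m_u(s_J)\le2^{11S}Q(u)$, where $\sum_uQ(u)\le1$ and $\sum_u\E m_u\le1$. If every $e_u$ is $\gamma$-negligible on $J$, then
\begin{equation}\label{eq:avg}
\sum_u\E[m_ue_u]\le2\gamma .
\end{equation}
To see this, apply the definition with $\mu=m_u/(Q(u)+\E m_u)$ whenever the denominator is positive, and sum over $u$.

\subsection{Products of windows are unpredictable}

\begin{lemma}\label{lem:ext}
Let $1\le m\le L$, let $t_1,\dots,t_m$ be types inside $J$, and let $b:\cX^m\to\mathbb R$ satisfy $|b|\le2^{Lm}$. For independent uniform $x^1,\dots,x^m$, put
\[
Y(s_J)=\E_{x^1,\dots,x^m}\Bigl[b(x^1,\dots,x^m)\prod_{i=1}^mg_{t_i}(x^i)\Bigr].
\]
Then $|Y|$ is $2^{-L}$-negligible on $J$.
\end{lemma}

\begin{proof}
Let $q$ be the largest even integer that is at most $d/(64m)$. Then $q\ge d/(128m)$. Let $c_r\le m$ be the number of $i$ with $r\in\omega_{t_i}$, so that $\sum_rc_r=Lm$. Let $\bar s_r$ be the mean of the entries of $s_r$. Then $\E_xg_t(x)=\prod_{r\in\omega_t}\bar s_r$.

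Expand $Y^q$ using $q$ independent copies of the inputs. The expectation over $s$ of any product of table entries is $0$ or $1$. We may therefore replace $b$ by $2^{Lm}$ to get an upper bound:
\[
\E Y^q\le2^{Lmq}\prod_{r:\,c_r>0}\E\,\bar s_r^{\,qc_r}\le2^{Lmq}\prod_{r:\,c_r>0}\Bigl(\frac{qc_r}{d}\Bigr)^{qc_r/2}\le2^{Lmq}\,8^{-Lmq}.
\]
The second inequality is the Khintchine bound $\E\bar s_r^{\,k}\le(k/d)^{k/2}$ for even $k$. Finally, $11S\le Ld/128\le Lmq$. For every $\mu$ as in the definition, H\"older's inequality gives
\[
\E[\mu|Y|]\le(\E[\mu Y^q])^{1/q}\le2^{11S/q}\,4^{-Lm}\le2^{-Lm}.\qedhere
\]
\end{proof}

\subsection{Merging two time intervals}

Fix an interval $J_0\subseteq[1,T-2L]$ with $|J_0|>2HL$. For $j\le H$, obtain $J_j$ by deleting $jL$ indices from each end of $J_0$. Every type that meets $J_{j+1}$ is inside $J_j$.

\begin{definition}\label{def:sketch}
A \emph{level-$j$ sketch} assigns to each start state $u$ and each value of $s_{\bar J_j}$ a finite measure $B(\cdot\mid u)$ on pairs $(v,F)$. Here $v$ is an end state, and $F$ is a list of at most $M$ examples whose types meet $J_j$. We require:
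\begin{enumerate}[label=(S\arabic*),itemsep=2pt]
\item The total mass is at most $e^\delta$.
\item For all $m\ge1$ and $a\in\cX^m$, the event that the inputs of $F$ contain $a$ as a subsequence has mass at most $(4^j/|\cX|)^m$.
\end{enumerate}
The \emph{kernel} of the sketch is $\Psi(u,v)=\sum_FB(v,F\mid u)\Lambda_F(s)$.
\end{definition}

The kernel depends on $s_{J_j}$ only through $\Lambda_F$. By~\eqref{eq:tilt}, its rows have mass at most $e^{2\delta}$.

\begin{lemma}\label{lem:merge}
Let $j<H$, and let $B_1,B_2$ be level-$j$ sketches for consecutive time intervals, with kernels $\Psi_1,\Psi_2$. There are a level-$(j+1)$ sketch with kernel $\Psi$ and a nonnegative kernel $\Psi'$ such that:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For each $u$ and $s_{\bar J_j}$, the function $e(u,s)=\|\Psi'(u,\cdot)-(\Psi_1\Psi_2)(u,\cdot)\|_1$ is $2^{1-L}$-negligible on $J_j$.
\item Each row of $\Psi$ either equals the corresponding row of $\Psi'$, or is a smaller multiple of it with mass at least $1$.
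\item The new sketch is determined by $B_1$, $B_2$ and the $\epsilon_t$ of the types that do not meet $J_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$ and $s_{\bar J_j}$.

\textbf{Step 1: Concatenation.}
Define
\[
C(v,F)=\sum_w\ \sum_{F=F_1F_2}B_1(w,F_1\mid u)\,B_2(v,F_2\mid w),
\]
where $F_1F_2$ denotes concatenation. Then $(\Psi_1\Psi_2)(u,v)=\sum_FC(v,F)\Lambda_F$. The measure $C$ does not depend on $s_{J_j}$, has mass at most $e^{2\delta}$, and is supported on lists of length at most $2M$. A subsequence of length $m\ge1$ can be split between $F_1$ and $F_2$ in $m+1\le2^m$ ways, and at most one part is empty. Hence, for $a\in\cX^m$,
\begin{equation}\label{eq:spread}
C(\text{the inputs of $F$ contain $a$})\le e^\delta\bigl(2\cdot4^j/|\cX|\bigr)^m\le\bigl(4^H/|\cX|\bigr)^m .
\end{equation}

\textbf{Step 2: Partition.}
Call an example in $F$ \emph{inner} if its type meets $J_{j+1}$, and \emph{outer} otherwise. Let $\xi$ record $v$, the ordered list of all types and labels in $F$, and the inputs of the outer examples. Given $\xi$, only the inner inputs vary.

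Put $\theta=2^L/|\cX|$. For each $\xi$, let $\Omega$ initially be the support of $C$ within the event $\xi$, and repeat the following while $\Omega$ is nonempty. Choose an inclusion-maximal set $U$ of inner positions for which some value $a$ satisfies
\[
C(\Omega\cap\{x^U=a\})\ge\theta^{|U|}C(\Omega).
\]
Here $x^U$ denotes the inputs at the positions in $U$. The empty set qualifies, so $U$ exists. If $|U|>M$, discard all of $\Omega$ and stop. Otherwise, declare $\Gamma=\Omega\cap\{x^U=a\}$ a \emph{cell} and remove it from $\Omega$.

In a cell, the inner positions outside $U$ are called \emph{free}. By maximality, every nonempty set $V$ of free positions satisfies
\begin{equation}\label{eq:dense}
C(x^V=a'\mid\Gamma)\le\theta^{|V|}\qquad\text{for all }a'.
\end{equation}

\textbf{Step 3: The discarded mass.}
Suppose that $\Omega$ is discarded for a value of $\xi$ with $m\le2M$ examples, of which $o$ are outer. Sum~\eqref{eq:spread} over the $m-o-|U|$ unspecified inputs to get
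\[
C(\Omega\cap\{x^U=a\})\le4^{Hm}|\cX|^{-o-|U|}.
\]
Therefore $C(\Omega)\le16^{HM}|\cX|^{-o}2^{-LM}$. There are at most $2^M$ end states and $(2T+1)^{2M}$ lists of types and labels. For each of them there are $|\cX|^o$ choices of outer inputs. The total discarded mass is thus at most
\[
\bigl(2\,(2T+1)^2\,16^H\,2^{-L}\bigr)^M\le\bigl(288\cdot2^{-0.7L}\bigr)^M\le2^{-L}.
\]

\textbf{Step 4: The new sketch.}
On a cell, split $F$ into its outer part $F_{\rm out}$, its part $F_U$ and its free part $F_{\rm free}$. The state $v$ and the lists $F_{\rm out}$ and $F_U$ are constant on the cell. Let $B'(\cdot\mid u)$ receive mass $C(\Gamma)\Lambda_{F_{\rm out}}(s)$ at $(v,F_U)$ from each cell $\Gamma$. Define $\Psi'(u,v)=\sum_FB'(v,F\mid u)\Lambda_F$.

Outer types do not meet $J_{j+1}$, so $B'$ depends on $s$ only through $s_{\bar J_{j+1}}$. Its lists have length at most $M$. It satisfies (S2) at level $j+1$ by~\eqref{eq:tilt} and~\eqref{eq:spread}, because $e^{2\delta}2^m\le4^m$.

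If the mass of $B'(\cdot\mid u)$ exceeds $e^\delta$, rescale it to $e^\delta$. This gives the new sketch. By~\eqref{eq:tilt}, a rescaled row of the kernel has mass at least $1$. This proves (b) and (c).

\textbf{Step 5: The error.}
By Step 3 and~\eqref{eq:tilt},
\[
e(u,s)\le e^\delta2^{-L}+e^\delta\sum_\Gamma C(\Gamma)\,\bigl|\E_C[\Lambda_{F_{\rm free}}\mid\Gamma]-1\bigr| .
\]
Types and labels are constant on a cell. Expanding the product gives
\[
\bigl|\E_C[\Lambda_{F_{\rm free}}\mid\Gamma]-1\bigr|\le\sum_{V\neq\emptyset}T^{-7|V|}\,\Bigl|\E_C\Bigl[\prod_{i\in V}g_{t_i}(x^i)\Bigm|\Gamma\Bigr]\Bigr|,
\]
where $V$ ranges over sets of free positions. All free types are inside $J_j$. By~\eqref{eq:dense}, the conditional density of $x^V$ with respect to the uniform law is at most $2^{L|V|}$. So for $|V|\le L$ the last absolute value is $2^{-L}$-negligible on $J_j$, by Lemma~\ref{lem:ext}. For $|V|>L$ we bound it by $1$.

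There are at most $(2M)^m$ sets $V$ of size $m$, and $2MT^{-7}\le\delta$. The sum over $V$ is therefore negligible with parameter
\[
2^{-L}\sum_{m\ge1}\delta^m+\sum_{m>L}\delta^m\le4\delta\,2^{-L}.
\]
Since $e^\delta+4\delta e^{3\delta}\le2$, part (a) follows.
\end{proof}

\subsection{From little information to almost none}

\begin{definition}
A machine is \emph{$(J,A,\zeta)$-blind} if there are an event $\cE$ with $\Prob(\cE)\ge1-\zeta$ and sub-probability vectors $Q_i(\cdot\mid s_{\bar J})$ such that
\[
\Prob(v_i=v,\ \cE\mid s)\le A\,Q_i(v\mid s_{\bar J})\qquad\text{for all }0\le i\le n,\ v,\ s.
\]
The event may depend on $s$, the examples and auxiliary randomness.
\end{definition}

\begin{lemma}\label{lem:blind}
If a machine is $(J_0,A,\zeta)$-blind with $A\le2^{S+1}$, then it is
\[
\bigl(J_H,\ 1+1/T,\ (1+1/T)\zeta+2^{-L/2}\bigr)\text{-blind}.
\]
The new vectors $Q_i$ can be chosen to depend on the world only through the $\epsilon_t$ of the types that do not meet $J_H$.
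\end{lemma}

\begin{proof}
\textbf{Step 1: Stopping.}
Let $\cE$ and $Q_i$ witness the hypothesis. Call $v$ \emph{bad at time $i$} for $s$ if
\[
\Prob(v_i=v\mid s)>2^LA\,Q_i(v\mid s_{\bar J_0}).
\]
The bad states have $Q_i$-mass at most $2^{-L}/A$. Hence $\Prob(v_i\text{ is bad},\ \cE)\le2^{-L}$. Stop the process at its first bad state. The probability $\zeta'$ of stopping satisfies $\zeta'\le\zeta+(n+1)2^{-L}$. Put $m_i(v)=\Prob(v_i=v,\text{ no stop up to time }i\mid s)$. Then
\begin{equation}\label{eq:mi}
m_i(v)\le2^LA\,Q_i(v\mid s_{\bar J_0})\le2^{11S}Q_i(v\mid s_{\bar J_0}).
\end{equation}
For a time interval $I=(i,i']$, let $P_I(u,v)$ be the probability, given $s$ and $v_i=u$, of reaching $v_{i'}=v$ with no bad state at a time in $I$. These kernels multiply along consecutive intervals, and $m_{i'}=m_iP_I$.

\textbf{Step 2: Sketches on dyadic intervals.}
For a single step $i$, define a level-$0$ sketch as follows. Draw $z$ from its true law, except that the label is uniform if the type meets $J_0$. Put $v=U_i(u,z)$. Let $F=(z)$ if the type meets $J_0$, and let $F$ be empty otherwise. Properties (S1) and (S2) hold, and the kernel is exactly the transition kernel of the machine without stopping.

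Apply Lemma~\ref{lem:merge} recursively. Every dyadic interval $I\subseteq(0,n]$ of length $2^j$ receives a level-$j$ sketch $B_I$ with kernel $\Psi_I$. By part (c) of that lemma, no $B_I$ depends on the $\epsilon_t$ of a type that meets $J_H$.

\textbf{Step 3: One merge.}
For nonnegative vectors $p,q$, write $|q|=\sum_vq(v)$, and define the deficit and the excess by
\[
\mathrm{def}(p,q)=\sum_v(p(v)-q(v))_+,\qquad\mathrm{exc}(q)=(|q|-1)_+ .
\]
Their sum is $1$-Lipschitz in $q$ for the $\ell_1$ norm. It does not increase if $q$ is scaled down while keeping $|q|\ge1$. Let $D_I(u)$ be this sum for $p=P_I(u,\cdot)$ and $q=\Psi_I(u,\cdot)$. It vanishes at level $0$.

Let $I$ have halves $I_1,I_2$. Put $p=P_{I_1}(u,\cdot)$ and $q=\Psi_{I_1}(u,\cdot)$. Let $\mathrm{def}_2(w)$ and $\mathrm{exc}_2(w)$ be the two terms of $D_{I_2}(w)$. Entrywise,
\[
pP_{I_2}-q\Psi_{I_2}\le(p-q)_+P_{I_2}+\min(p,q)\,(P_{I_2}-\Psi_{I_2})_+ .
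\]
Consequently,
\[
\mathrm{def}(pP_{I_2},q\Psi_{I_2})\le\mathrm{def}(p,q)+\sum_wp(w)\,\mathrm{def}_2(w).
\]
Since $\mathrm{exc}_2\le e^{2\delta}-1\le3\delta$, we also have
\[
\mathrm{exc}(q\Psi_{I_2})\le\mathrm{exc}(q)+\sum_wp(w)\,\mathrm{exc}_2(w)+3\delta\,|(q-p)_+| .
\]
Moreover, $|(q-p)_+|=|q|-|p|+\mathrm{def}(p,q)\le D_{I_1}(u)+1-|p|$. Let $e_I$ be the error in Lemma~\ref{lem:merge}(a). Using part (b) of that lemma, we obtain
\begin{equation}\label{eq:rec}
D_I(u)\le(1+3\delta)D_{I_1}(u)+\sum_wp(w)D_{I_2}(w)+3\delta(1-|p|)+e_I(u,s).
\end{equation}

\textbf{Step 4: Summing the errors.}
Define
\[
\cD_j=\sum_{I=(i,i']}\E_s\sum_um_i(u)D_I(u),
\]
where $I$ ranges over the dyadic intervals of length $2^j$. For each $I$ of length $2^{j+1}$, multiply~\eqref{eq:rec} by $m_i(u)$, sum over $u$ and average over $s$. Then sum over $I$.

The first two terms contribute at most $(1+3\delta)\cD_j$. The quantity $\E_s\sum_um_i(u)(1-|p|)$ is the probability of stopping during $I_1$. These events are disjoint, so the third term contributes at most $3\delta\zeta'$. For the last term, condition on $s_{\bar J_j}$. By~\eqref{eq:mi} and~\eqref{eq:avg}, each of the at most $n/2$ intervals contributes at most $4\cdot2^{-L}$. Thus
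\[
\cD_0=0,\qquad\cD_{j+1}\le(1+3\delta)\cD_j+3\delta\zeta'+2n2^{-L}.
\]
As $(1+3\delta)^H\le2$, we get $\sum_{j\le H}\cD_j\le6H^2\delta\zeta'+4H^2n2^{-L}$.

\textbf{Step 5: The new event.}
For each dyadic interval $I=(i,i']$, toss a coin with success probability
\[
\min\bigl\{1,\ \Psi_I(v_i,v_{i'})/P_I(v_i,v_{i'})\bigr\},
\]
taken to be $1$ if the denominator vanishes. The coins are independent given $s$ and the examples. Let $\cE'$ be the event that the process never stops and all coins succeed. The probability that the process never stops and the coin of $I$ fails is at most $\E_s\sum_um_i(u)D_I(u)$. Hence, using $6H^2\delta\le1/T$,
\[
\Prob(\cE'\text{ fails})\le\zeta'+\sum_j\cD_j\le(1+1/T)\zeta+2^{-L/2}.
\]

Write $(0,i]$ as a union of $r\le H$ consecutive dyadic intervals $I_1,\dots,I_r$. Given $s$, the states form a Markov chain. Keeping only the conditions that concern these intervals gives
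\[
\Prob(v_i=v,\ \cE'\mid s)\le(\Psi_{I_1}\cdots\Psi_{I_r})(v_0,v).
\]
Let $\bar B_I(u,v)=e^{-\delta}\sum_FB_I(v,F\mid u)$. This kernel is sub-stochastic and depends on $s$ only through $s_{\bar J_H}$. By~\eqref{eq:tilt}, $\Psi_I\le e^{2\delta}\bar B_I$. Take $(\bar B_{I_1}\cdots\bar B_{I_r})(v_0,\cdot)$ as the new $Q_i$. Since $e^{2\delta H}\le1+1/T$, the lemma follows. The claim about worlds follows from Step 2.
\end{proof}

\subsection{A cut chain cannot be learned}

The next lemma is a variant of the bounds in~\cite{raz17,grt,gklr}. The truncation and the use of a high moment follow that line of work; see also~\cite{pensia}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:cut}
Let $J^*\subseteq[1,T-2L]$ be a nonempty interval. Consider the world in which $\epsilon_t$ is set to zero for every type that meets $J^*$. If $\hat f$ is determined by the final state of a machine, then in this world
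\[
\E\,\bigl|\E_x[\hat f(x)g_T(x)]\bigr|\le(2n+2)2^{-L}.
\]
\end{lemma}

\begin{proof}
Let $J=(\max J^*,T]$, and fix all tables outside $J$. Type $T$ is inside $J$. The law of an example has density $1+\varphi_s(z)$ with respect to a law $\nu$ that does not depend on $s_J$. Here $\varphi_s(z)=\epsilon_tyg_t(x)$ for types inside $J$, and $\varphi_s(z)=0$ for all other types. Under $\nu$, the pair $(x,y)$ is uniform given any type inside $J$. Also $|\varphi_s|\le\kappa$.

\textbf{Step 1: Truncation.}
Let $N_i$ be the law of $v_i$ when the examples are drawn from $\nu$, and let $A=2^{5S}$. Define $\bar m_0=m_0=N_0$ and
\[
\bar m_i(v,s)=\sum_um_{i-1}(u,s)\,\E_{z\sim\nu}\bigl[(1+\varphi_s(z))\one\{U_i(u,z)=v\}\bigr],\qquad m_i=\min\{\bar m_i,AN_i\}.
\]
By induction, $m_i(v,s)\le\Prob(v_i=v\mid s)$ and $\bar m_i\le2AN_i$. Let $G_{i,v}=\{s_J:\bar m_i(v,s)>AN_i(v)\}$. We claim that
\begin{equation}\label{eq:claim}
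N_i(v)\ge2^{-M-L}/A\quad\Longrightarrow\quad\Prob(G_{i,v})\le2^{-L}/A .
\end{equation}

\textbf{Step 2: A dominating chain.}
Suppose that~\eqref{eq:claim} fails for some $i$ and $v$, and write $G=G_{i,v}$. Put $\psi_k(u,z)=\E[m_k(u,s)\varphi_s(z)\mid G]$. Define $\widetilde N_0=2N_0$ and
\[
\widetilde N_{k+1}(w)=\sum_u\E_{z\sim\nu}\bigl[(\widetilde N_k(u)+\psi_k(u,z))\one\{U_{k+1}(u,z)=w\}\bigr].
\]
Induction gives $\widetilde N_k\ge N_k+\E[\bar m_k\mid G]$. Let $\chi_k(u,z)=\psi_k(u,z)/\widetilde N_k(u)$, with value $0$ when the denominator vanishes. Otherwise $\chi_k(u,z)=\E[\mu\,\varphi_s(z)]$, where
\[
\mu=\frac{m_k(u,s)\one_G}{\Prob(G)\widetilde N_k(u)},\qquad\E\mu\le1,\qquad0\le\mu\le A^22^L\le2^{11S}.
\]
In particular $|\chi_k|\le\kappa$. For a type $t$ inside $J$, apply Lemma~\ref{lem:ext} with $m=1$ and $b(x)=\operatorname{sign}\E[\mu g_t(x)]$. This gives $\E_x|\E[\mu g_t(x)]|\le2^{-L}$. Hence $\E_{z\sim\nu}|\chi_k(u,z)|\le\kappa2^{-L}$.

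\textbf{Step 3: A high moment.}
Let $p=L/(4\kappa)$. By convexity, $(1+\chi)^p\le1+(|\chi|/\kappa)e^{\kappa p}$ for $|\chi|\le\kappa$. Therefore
\[
\E_{z\sim\nu}(1+\chi_k(u,z))^p\le1+2^{-L}e^{L/4}\le1+2^{-L/2}
\]
for all $k$ and $u$. Also $(1+2^{-L/2})^n\le2$. Unroll the definition of $\widetilde N_i$ and apply H\"older's inequality:
\[
\widetilde N_i(v)=2\,\E_\nu\Bigl[\one\{v_i=v\}\prod_{k<i}\bigl(1+\chi_k(v_k,z_{k+1})\bigr)\Bigr]\le4N_i(v)^{1-1/p}.
\]
The hypothesis $\kappa\le L/K$ gives $M/p\le4S$. So $4N_i(v)^{-1/p}\le2^{4S+6+20S/L}\le A$, and $\widetilde N_i(v)\le AN_i(v)$. But $\widetilde N_i(v)\ge\E[\bar m_i(v,s)\mid G]>AN_i(v)$. This contradiction proves~\eqref{eq:claim}.

\textbf{Step 4: Conclusion.}
The expected mass removed by truncation at time $i$ is at most $\sum_vAN_i(v)\Prob(G_{i,v})$. The states covered by~\eqref{eq:claim} contribute at most $2^{-L}$. The other states, of which there are at most $2^M$, also contribute at most $2^{-L}$. So $\sum_v\E\,m_n(v,s)\ge1-2n2^{-L}$.

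Let $\hat f_v$ be the output at state $v$. By Lemma~\ref{lem:ext}, $|\E_x[\hat f_vg_T]|$ is $2^{-L}$-negligible on $J$. Since $m_n\le AN_n$, inequality~\eqref{eq:avg} bounds the contribution of the remaining mass by $2\cdot2^{-L}$. The removed mass contributes at most $2n2^{-L}$.
\end{proof}

\section{Full Proofs}

\subsection{Proof of Theorem~\ref{thm:bp} (BP learns the task)}\label{app:bp}

Write $\langle a,b\rangle=d^{-1}\sum_ja(j)b(j)$, and let $\rho=T^{-5/4}$. By Hoeffding's inequality, $|\langle s_r,s_{r'}\rangle|\le\rho$ for all $0\le r<r'\le T$, except with probability at most $(T+1)^2e^{-\sqrt T/2}$. Assume that this holds.

Let $s_{t,\ell}$ be the table $s_r$ with $r\in\omega_t$ and $r\equiv\ell\pmod L$. We show by induction that $W^{(\ell)}=s_{k,\ell}$ for all $\ell$ after $k$ steps. This is true for $k=0$, and for $k=T$ it is the theorem.

\textbf{Step 1: The population gradient.}
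Suppose that the claim holds for some $k<T$. Let $G^{(\ell)}(j)=\E[y\,\partial f_W/\partial W^{(\ell)}(j)]$. Independence of the tokens gives
\[
d\,G^{(\ell)}(j)=\sum_{t=0}^T\alpha_t\,s_{t,\ell}(j)\prod_{\ell'\ne\ell}\langle s_{k,\ell'},s_{t,\ell'}\rangle .
\]
The windows $\omega_t$ and $\omega_k$ have different indices in exactly $\min\{|t-k|,L\}$ layers. They agree outside layer $\ell$ in three cases: $t=k$; $t=k+1$ and $\ell\equiv k+1$; and $t=k-1$ and $\ell\equiv k$. Call these the main terms. In each of them the product equals $1$.

With $\alpha_{-1}=0$, definition~\eqref{eq:task} gives $\alpha_t-\alpha_{t-1}\ge\alpha_t/(T+1)$. Multiply the sum of the main terms by $s_{k+1,\ell}(j)$. The result is at least $\alpha_{k+1}-\alpha_k$ if $\ell\equiv k+1$, at least $\alpha_k-\alpha_{k-1}$ if $\ell\equiv k$, and equal to $\alpha_k$ otherwise. In every case it is at least $\alpha_k/(T+1)$.

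Definition~\eqref{eq:task} also gives $\alpha_t\le200^{|t-k|}\alpha_k$. The other terms therefore have total absolute value at most
\[
\alpha_k\Bigl(400\rho+2\sum_{m\ge2}200^m\rho^{m-1}\Bigr)+\rho^{L-1}=O(\rho)\,\alpha_k\le\frac{\alpha_k}{3T}.
\]
Here $\rho^{L-1}$ accounts for $|t-k|\ge L$, and we used $\alpha_k\ge T^{-10}$. It follows that
\begin{equation}\label{eq:margin}
s_{k+1,\ell}(j)\,G^{(\ell)}(j)\ge\frac{\alpha_k}{2Td}\ge\frac{T^{-14}}2\qquad\text{for all }\ell,j.
\end{equation}

\textbf{Step 2: Sampling.}
Each coordinate of a single-example gradient lies in $[-1,1]$. Its batch average is within $T^{-14}/4$ of the mean, except with probability $2e^{-T/32}$. When this holds, \eqref{eq:margin} shows that the update moves $W^{(\ell)}(j)$ by at least $2$ in the direction of $s_{k+1,\ell}(j)$. Clipping then sets it to that value. A union bound over the $TLd\le T^5$ pairs of steps and coordinates completes the proof. \qed

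\subsection{Proof of Theorem~\ref{thm:main} (Lower bound for every local rule)}\label{app:main}

Fix the random tape. Split the steps into $R$ consecutive, possibly empty, phases, so that a feedback step occurs only as the first step of a phase.

\textbf{Step 1: Truncated learners are machines.}
For $1\le p\le R$ and $0\le k\le K$, define $\mathcal M_{p,k}$ as follows. It keeps the whole state of the learner before phase $p$, keeps only blocks $1,\dots,k$ during phase $p$, and keeps nothing afterwards.

This is a machine. At the first step of phase $p$ it has the whole previous state. At the other steps of that phase, \eqref{eq:local} shows that the first $k$ blocks can be updated without the rest. This is the only place where locality is used.

The state of $\mathcal M_{1,0}$ is deterministic. We have $\mathcal M_{p,K}=\mathcal M_{p+1,0}$, and $\mathcal M_{R,K}$ is the learner.

\textbf{Step 2: Induction over blocks and phases.}
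Work in any world. The machine $\mathcal M_{1,0}$ is $([1,T-2L],1,0)$-blind. Suppose that $\mathcal M_{p,k-1}$ is $(J,1+1/T,\zeta)$-blind. At each time, the state of $\mathcal M_{p,k}$ consists of the state of $\mathcal M_{p,k-1}$ and at most $S$ further bits. Extend $Q_i$ by the uniform distribution on these bits. This shows that $\mathcal M_{p,k}$ is $(J,2^{S+1},\zeta)$-blind. Lemma~\ref{lem:blind} restores the factor $1+1/T$ and deletes $HL$ indices from each end of $J$.

We do this $RK$ times. The length condition of the lemma holds each time, because $T-2L>2RKHL$. Thus the learner is $(J^*,1+1/T,\zeta^*)$-blind, where
\[
J^*=[1+RKHL,\ T-2L-RKHL],\qquad\zeta^*\le RK(1+1/T)^{RK}2^{-L/2}\le2^{-L/3}.
\]

\textbf{Step 3: Cutting the chain.}
Apply Step 2 to the true world, and to the world of Lemma~\ref{lem:cut} for this $J^*$. They differ only in types that meet $J^*$. By the last assertion of Lemma~\ref{lem:blind}, the same $Q_n$ serves in both.

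In each world, the law of $(s,v_n)$ therefore has a part of mass at least $1-\zeta^*$ that is dominated by
\[
(1+1/T)\,\Prob(s)\,Q_n(v\mid s_{\overline{J^*}}).
\]
This common measure has mass at most $1+1/T$. So the two parts overlap in mass at least $1-2\zeta^*-1/T$, and the two laws are within $2\zeta^*+1/T$ in total variation.

The quantity $|\E_x[\hat fg_T]|$ is a function of $(s,v_n)$ with values in $[0,1]$. By Lemma~\ref{lem:cut}, in the true world
\[
\E\,\bigl|\E_x[\hat fg_T]\bigr|\le2\zeta^*+\frac1T+(2n+2)2^{-L}\le\frac2T .
\]
Now average over the tape. Finally, on a fresh test example, \eqref{eq:task} gives
\[
\E[y\hat f(x)]\le\frac{2\alpha_T}T+\sum_{t<T}\alpha_t\le0.01\kappa .
\]
The expected accuracy is $\frac12+\frac12\E[y\hat f(x)]$, which is at most $\frac12+0.005\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff} (Depth--feedback tradeoff)}\label{app:tradeoff}

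\textbf{Part (a).}
Initially the first $L$ layers hold the all-ones tables of $\omega_0$. In each phase, the other $D-L$ layers are trained one after another. Suppose that the $L$ layers immediately before the current one hold the tables of $\omega_k$. For each $j\in[d]$, the current layer sums
\[
y\,\one\{x_{k+1}=j\}\prod_{r=k+2-L}^{k}s_r(x_r)
\]
over $T^{29}$ examples and stores the sign of the sum. These updates have the form~\eqref{eq:local}, and the counters fit in $\lceil32\,d\log T\rceil$ bits.

The sum is proportional to the batch gradient for layer $\ell\equiv k+1$ in Appendix~\ref{app:bp}. So the stored signs equal $s_{k+1}$, with the failure probability computed there.

When all layers have been used, a feedback step copies the last $L$ tables into the first $L$ layers and clears the rest. A full phase recovers $D-L\ge D/2$ tables, so $R$ phases recover all $T$ tables. The learner then outputs $g_T$. It uses at most $T^{30}+T\le T^{31}$ examples.

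\textbf{Part (b).}
Since $\log T\le\sqrt L$, a block of $S$ bits holds at least $L/(C_1\log T)\ge1$ layers, for an absolute constant $C_1$. Grouping consecutive layers preserves~\eqref{eq:local}. As $D\ge L$, the result is a $(K,R)$-learner with $K\le C_2D\log T/L$, for an absolute constant $C_2$. For $C=10C_2$, the hypotheses give $\kappa\le L/K$ and $T\ge5RKL\lceil\log n\rceil$. Theorem~\ref{thm:main} applies. \qed

\end{document}
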